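\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\begin{frontmatter}
\title{\textbf{A Weak-to-Strong Principle for Tikhonov Regularized Frugal Splitting Schemes That Need Not Be Nonexpansive}}
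\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A simple way to force strong convergence of a splitting method in Hilbert space is to multiply the current iterate by a factor $e_n\to1$. The general theorems on this Tikhonov regularization assume that the iteration is nonexpansive or quasi-nonexpansive. We replace that assumption by the convergence of the unregularized method. Consider a consistent scheme with constant linear coefficients that evaluates each of finitely many nonexpansive operators once per step. Suppose that its iterates converge weakly, with square summable steps, for all operators for which it has a fixed point, also on countable direct sums of the underlying spaces. We prove that its Tikhonov regularization then converges strongly whenever a fixed point exists, provided that $e_n\in(0,1]$, $e_n\to1$ and $\sum(1-e_n)=\infty$. The main step is a converse theorem: every such scheme admits summable multipliers of Zames--Falb type. As applications, we obtain strongly convergent versions of the primal-dual method with $\tau\sigma\|L\|^2<4/3$ and of the alternating direction method with any dual step below the golden ratio. Both iterations can fail to be nonexpansive in every norm. An example shows that consistency cannot be omitted.
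\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\cH$ be a real Hilbert space and let $A,B:\cH\to2^{\cH}$ be maximally monotone. Many questions in optimization and imaging lead to the inclusion
\begin{equation}\label{incl}
\text{find } x\in\cH \text{ such that } 0\in Ax+Bx,
\end{equation}
or to variants with more operators, with linear compositions, or with several inclusions to be solved at once. A splitting method assembles an operator $\Phi$ from resolvents, forward steps and linear maps, and runs
\begin{equation}\label{picard}
z_{n+1}=\Phi(z_n).
\end{equation}
Examples are the forward-backward and Douglas--Rachford methods \cite{LM}, the three-operator and multi-operator methods of \cite{DY,Ryu,MT}, and the primal-dual methods of \cite{CP,Vu}. The usual convergence analysis shows that $\{z_n\}$ converges weakly and that $\sum\|z_{n+1}-z_n\|^2<\infty$. Strong convergence can fail, as G\"uler \cite{Guler} showed for the proximal point method and B\`ui and Combettes \cite{BuiC} for the Douglas--Rachford method.

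The Tikhonov regularization of (\ref{picard}) is
\begin{equation}\label{tik}
z_{n+1}=\Phi(e_nz_n),\qquad e_n\in(0,1],\quad e_n\to1.
\end{equation}
It is a form of Halpern's iteration \cite{Halpern,Wittmann} and requires no additional evaluation. Bo\c{t}, Csetnek and Meier \cite{BCM} proved its strong convergence for the Mann iteration of a nonexpansive operator. They deduced strongly convergent forward-backward, Douglas--Rachford and primal-dual methods. Dixit, Sahu, Gautam and Som \cite{DSGS} carried out the same programme for the normal S-iteration
\[
z_{n+1}=\mathcal S\big[(1-\theta_n)e_nz_n+\theta_n\mathcal T(e_nz_n)\big].
\]
In each application, one first finds an inner product in which the iteration is nonexpansive. The other general tools have a similar requirement. Suzuki \cite{Suzuki} treats averaged operators, Maing\'e \cite{Mainge} treats relaxed quasi-nonexpansive operators, and the weak-to-strong principle of Bauschke and Combettes \cite{BC01} adds a projection step to a Fej\'er monotone method. For recent unified treatments of families of strongly convergent or anchored methods, see \cite{DTT,Chen}.

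Some standard methods converge although no such inner product exists. Two of them are:
\begin{itemize}
\item the alternating direction method of multipliers with dual step $1<\theta<(1+\sqrt5)/2$, due to Fortin and Glowinski \cite{FG};
\item the primal-dual method with $1<\tau\sigma\|L\|^2<4/3$, see \cite{LY,BUG}.
\end{itemize}
Their proofs use monotonicity between different iterates, and Section~\ref{sec5} shows that their iteration maps need not be nonexpansive in any norm. This suggests the following question.

\begin{Problem}\label{prob}
Does the weak convergence theorem for a splitting method (\ref{picard}) by itself, regardless of how it was proved, imply the strong convergence of (\ref{tik})?
\end{Problem}

In this paper, we answer Problem~\ref{prob} affirmatively for consistent frugal schemes with square summable steps (Theorem~\ref{main}). Frugal means that each operator is evaluated once per step. Consistency is specified in Definition~\ref{scheme}. The number of operators and the amount of memory are arbitrary, and the constant coefficients may be linear operators. The convergence hypothesis must hold for all nonexpansive input operators that admit a solution, and on direct sums of the spaces (Definition~\ref{W}). The conditions on the parameters are $e_n\to1$ and $\sum(1-e_n)=\infty$. The limit depends neither on the starting point nor on $\{e_n\}$.

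Since no Lyapunov function is given, we have to construct one. Theorem~\ref{mult} shows that the convergence hypothesis forces a time-invariant quadratic inequality, whose weights are multipliers of the type introduced by Zames and Falb \cite{ZF}. Such multipliers, and quadratic Lyapunov functions, are used as sufficient conditions in \cite{LRP,UBTG}. Our first step is the finite-horizon duality of performance estimation \cite{DT,RTBG}. The closest converse result that we know is due to Kharitenko and Scherer \cite{KS}, who proved that a multiplier test is exact for the robust $\ell^2$-stability of Lur'e systems in all dimensions. Splitting schemes lack that stability, because their fixed points need not be isolated and their convergence can be arbitrarily slow. The finite-horizon multipliers therefore leave an error near frequency zero, and the main work is to remove it.

The theorem has limits. It covers repeated evaluations of one operator only if the hypothesis still holds when the copies are regarded as different operators. It does not cover variable coefficients, or forward steps on operators that are merely monotone and Lipschitz. It does not contain \cite[Theorem 3.1]{DSGS}, where the unregularized method may diverge. We do not know whether square summability can be weakened to $z_{n+1}-z_n\to0$.

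The rest of the paper is arranged as follows. Section~\ref{sec2} defines the schemes and the hypothesis. Section~\ref{sec3} constructs the multipliers and an energy. Section~\ref{sec4} proves strong convergence. Section~\ref{sec5} treats primal-dual and Douglas--Rachford-type algorithms, and Section~\ref{sec6} gives two counterexamples.

\section{Preliminaries}\label{sec2}

We write $J_A=(Id+A)^{-1}$ and $R_A=2J_A-Id$. For $\gamma>0$, the map $A\mapsto R_{\gamma A}$ is a bijection from the maximally monotone operators onto the nonexpansive self-maps of $\cH$. The map $B\mapsto Id-2\gamma B$ is a bijection from the $\gamma$-cocoercive operators onto the same class \cite{BC}. Thus a resolvent step or a cocoercive forward step amounts to one evaluation of an arbitrary nonexpansive operator.

\begin{Definition}\label{scheme}
Let $\cX,\cY,\cH_1,\dots,\cH_m$ be real Hilbert spaces, where $\cY=\{0\}$ is allowed. A \emph{consistent frugal scheme} assigns to nonexpansive operators $T_i:\cH_i\to\cH_i$ the map $\Phi(x,y)=(x^+,y^+)$ on $\cX\times\cY$ given by
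\begin{equation}\label{form}
\left\{
\begin{aligned}
u_i&=L_ix+U_iy+\textstyle\sum_{j<i}D_{ij}r_j,\qquad r_i=u_i-T_iu_i\qquad(i=1,\dots,m),\\
x^+&=x-\textstyle\sum_{i}c_iL_i^*r_i,\\
y^+&=Sy+Gr.
\end{aligned}\right.
\end{equation}
Here $r=(r_1,\dots,r_m)$, the numbers $c_i$ are positive, and $L_i,U_i,D_{ij},S,G$ are bounded linear operators. We require that $L_1$ is invertible, that every $L_i$ is nonzero, and that the spectral radius of $S$ is less than $1$.
\end{Definition}

Invertible linear changes of the state commute with multiplication by $e_n$. Our results therefore apply to every iteration that takes the form (\ref{form}) after such a change. For scalar coefficients, this form follows from correct behaviour on trivial problems.

\begin{Proposition}\label{normal}
Let $\mathsf A,\mathsf G,\mathsf U,\mathsf D$ be real matrices, with $\mathsf D$ strictly lower triangular, and define $\Phi$ on $\cH^d$ by
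\[
u=\mathsf Uz+\mathsf Dr,\qquad r_i=u_i-T_iu_i,\qquad \Phi z=\mathsf Az+\mathsf Gr.
\]
Let $\mathsf t\in\R^d$ satisfy $\mathsf U\mathsf t=(1,\dots,1)$. Suppose that all orbits converge and $\Fix\Phi=\{x\mathsf t:x\in\bigcap_i\Fix T_i\}$ whenever $\cH=\R$, the $T_i$ are linear and nonexpansive, and at most one of them differs from $Id$. Then a linear change of the state gives a consistent frugal scheme with all $L_i=Id$.
\end{Proposition}
\begin{proof}
If all $T_i=Id$, then $\Phi=\mathsf A$. Hence $1$ is a simple eigenvalue of $\mathsf A$, and the other eigenvalues lie in the open unit disc. Choose a row vector $\ell$ with $\ell\mathsf A=\ell$ and $\ell\mathsf t=1$. In the variables $x=\ell z$, $y=z-\mathsf tx$, we obtain (\ref{form}) with $S=\mathsf A|_{\ker\ell}$ and $c=-\ell\mathsf G$.

Now take $T_i=(1-\delta)Id$ for one $i$, with $\delta>0$ small. Then $\Phi=\mathsf A+\delta\mathsf G_i\mathsf U_i$, where $\mathsf G_i$ is a column and $\mathsf U_i$ a row. This matrix has an eigenvalue $1-\delta c_i+O(\delta^2)$, so $c_i\ge0$. If $c_i=0$, then $\ell\Phi=\ell$, which contradicts $\Fix\Phi=\{0\}$.
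\end{proof}

We use the following notation. Let $\cW=\cX\times\cY\times\prod_i\cH_i$. For $w=(x,y,r)\in\cW$, let $u_i(w)$ be the linear expression in (\ref{form}), and put
\[
Kr=\sum_ic_iL_i^*r_i,\qquad Pw=(x,y),\qquad Fw=(x-Kr,\;Sy+Gr),
\]
\[
\rho(w)=\|Pw-Fw\|,\qquad q_i(w)=\|u_i(w)\|^2-\|u_i(w)-r_i\|^2 .
\]
For $\mu\in\R^m$ let $q_\mu=\sum_i\mu_iq_i$. The symmetric bilinear form of a quadratic form is denoted by the same letter. We fix a bounded right inverse $V$ of $K$, which exists because $L_1$ is invertible. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on the scheme.

Given the $T_i$, let $w(z)=(z,r)$ be the vector computed in (\ref{form}) from $z=(x,y)$. Then $\Phi z=Fw(z)$, and
\begin{equation}\label{lip}
\|w(z)-w(z')\|\le C\|z-z'\|,\qquad q_i(w(z)-w(z'))\ge0.
\end{equation}
Call $(T_i)$ \emph{centred} if $T_i0=0$ for all $i$. Call a family $\{w_k\}\subset\cW$ \emph{compatible} if
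\[
q_i(w_k)\ge0\quad\text{and}\quad q_i(w_k-w_l)\ge0\qquad\text{for all } i,k,l.
\]
For centred operators, the vectors $w(z)$ form a compatible family. If $z^*\in\Fix\Phi$ and $u_i^*=u_i(w(z^*))$, then the operators $\tilde T_i=T_i(\cdot+u_i^*)-T_iu_i^*$ are centred and satisfy
\begin{equation}\label{transl}
\tilde w(z-z^*)=w(z)-w(z^*),\qquad\tilde\Phi(z-z^*)=\Phi z-z^*.
\end{equation}

The \emph{amplification} of a scheme is obtained by replacing each space $\mathcal E$ by $\ell^2(\mathcal E)$ and letting the coefficients act termwise. Its input operators are arbitrary nonexpansive maps of the spaces $\ell^2(\cH_i)$.

\begin{Definition}\label{W}
A scheme has \emph{property (W)} if, for its amplification and all centred nonexpansive operators, every orbit $z_{n+1}=\Phi z_n$ is bounded and satisfies $\sum_n\|z_{n+1}-z_n\|^2<\infty$.
\end{Definition}

Amplification preserves the norms and the positivity of the coefficients. So a convergence theorem that holds in all Hilbert spaces under conditions of this kind, and that gives square summable steps, yields (W).

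\begin{Lemma}\label{unif}
Under (W) there is $M\ge1$ such that, for the scheme and its amplification, all centred operators and all orbits, the vectors $w_n=w(z_n)$ satisfy
\[
\sup_n\|w_n\|^2+\sum_n\|w_{n+1}-w_n\|^2\le M\|z_0\|^2.
\]
\end{Lemma}
\begin{proof}
Suppose not. The class of centred operators is invariant under $T_i\mapsto aT_i(\cdot/a)$. Hence for every $k$ there is an instance with $\|z_0\|=2^{-k}$ whose left side exceeds $k$. Since $\ell^2(\ell^2(\mathcal E))\cong\ell^2(\mathcal E)$, the direct sum of these instances is a centred instance of the amplification. By (\ref{lip}), it violates (W).
\end{proof}

We need two classical theorems.

\begin{Lemma}[Kirszbraun--Valentine \cite{Val}]\label{kirsz}
A nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.
\end{Lemma}

\begin{Lemma}[Stampacchia \cite{Stamp}]\label{stamp}
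Let $a$ be a bounded coercive bilinear form and $f$ a bounded linear functional on a Hilbert space. Every nonempty closed convex set $\mathcal C$ contains exactly one $\bar v$ with $a(\bar v,v-\bar v)\ge f(v-\bar v)$ for all $v\in\mathcal C$.
\end{Lemma}

We also use two elementary estimates. For a $2\pi$-periodic Lipschitz function, splitting the Fourier series at $|j|=J\ge1$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{wiener}
\sum_{j\in\Z}|\hat f(j)|\le C\big(J^{1/2}\|f\|_{2}+J^{-1/2}\|f'\|_{2}\big).
\end{equation}
For a $C^2$ function on an interval of length at least $2h$, Taylor's formula gives
\begin{equation}\label{landau}
\|f'\|_\infty\le 2h^{-1}\|f\|_\infty+h\|f''\|_\infty .
\end{equation}

\section{Energy Inequalities for Weakly Convergent Schemes}\label{sec3}

In this section we fix a consistent frugal scheme with property (W).

\subsection{Existence of Multipliers}

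Complexify the spaces and extend the $q_i$ to Hermitian forms. Put $\zeta_t=\exp(\mathrm it)$ and
\[
\cW(\lambda)=\{w:Fw=\lambda Pw\}.
\]
For $\lambda$ near $1$, the map
\begin{equation}\label{param}
\Pi_\lambda(x,h)=\big(x,(\lambda-S)^{-1}Gr,r\big),\qquad r=(1-\lambda)Vx+h,
\end{equation}
is an isomorphism from $\cX\times\ker K$ onto $\cW(\lambda)$. It is analytic in $\lambda$, and $\|\Pi_\lambda(x,h)\|$ is uniformly comparable to $\|(x,h)\|$. Let $p=1/\sum_ic_i$, and let $\mu^\perp$ denote the component of $\mu\in\R^m$ orthogonal to $c=(c_i)$.

\begin{Lemma}\label{test}
For $\lambda$ near $1$ and $a\in\R^m$ with $a\perp c$, there is $\xi(\lambda,a)\in\cW(\lambda)$, real if $\lambda$ is real, such that $\|\xi(\lambda,a)\|=1+O(|1-\lambda|+|a|)$ and
\begin{equation}\label{xi}
q_i(\xi(\lambda,a))=2p\operatorname{Re}(1-\lambda)+2a_i+O(|1-\lambda|^2+|a|^2).
\end{equation}
Moreover, if $s>0$ is small, $|t|\le s$ and $q_\mu(w)\le s^2\|w\|^2$ on $\cW(\zeta_t)$, then
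\begin{equation}\label{rigid}
|\mu^\perp|\le Cs(1+|\mu|).
\end{equation}
\end{Lemma}
\begin{proof}
Fix a real unit vector $x^0$ outside the finitely many proper subspaces $\ker L_i$. For $i\ge2$ put
\[
r_i=\big(p(1-\lambda)+a_i\big)L_ix^0/\|L_ix^0\|^2,
\]
and determine $r_1$ from $Kr=(1-\lambda)x^0$. Pairing this equation with $x^0$ shows that $\langle r_i,L_ix^0\rangle=p(1-\lambda)+a_i$ also for $i=1$. Let $\xi=(x^0,(\lambda-S)^{-1}Gr,r)$. Then $\|r\|=O(|1-\lambda|+|a|)$ and $q_i(\xi)=2\operatorname{Re}\langle r_i,L_ix^0\rangle+O(\|r\|^2)$, which gives (\ref{xi}).

For a unit vector $a\perp c$, testing $q_\mu$ on $\xi(\zeta_t,sa)$ gives $2s\langle\mu,a\rangle\le Cs^2(1+|\mu|)$. This is (\ref{rigid}).
\end{proof}

\begin{Theorem}\label{mult}
For a consistent frugal scheme with property (W), there are $\varepsilon>0$ and numbers $\gamma_{ij}\ge0$, with $\sum_{i}\sum_{j\ge1}\gamma_{ij}<\infty$, such that the functions
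\[
\mu_i(t)=c_i+\sum_{j\ge1}\gamma_{ij}|1-\zeta_t^j|^2
\]
satisfy
\begin{equation}\label{fdi}
q_{\mu(t)}(w)\le-\varepsilon t^2\|w\|^2\qquad\text{for all } |t|\le\pi,\ w\in\cW(\zeta_t).
\end{equation}
\end{Theorem}

\begin{proof}
The proof has four steps.

\medskip\noindent\textbf{Step 1.} \emph{An inequality on a finite horizon.}

Fix $N$. Consider the strings $(w_0,\dots,w_N)$ in the amplification that satisfy $Pw_{k+1}=Fw_k$. On them we have the finitely many quadratic forms
\[
q_i(w_k),\qquad q_i(w_k-w_l),\qquad q_0=\sum_{k<N}\|w_{k+1}-w_k\|^2-2M\|Pw_0\|^2 .
\]
Let $\mathcal C$ be the set of vectors of their values on strings of norm one. It is bounded, and weighted direct sums show that it is convex.

We claim that $\overline{\mathcal C}$ does not meet the nonnegative orthant. Suppose that all the values on a unit string are at least $-\delta$, with $0<\delta\le1$. After relabelling coordinates, the string is supported on the even coordinates. Choose orthonormal vectors $o_{i0},\dots,o_{iN}$ in the odd coordinates of $\ell^2(\cH_i)$. The assignment
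\[
0\mapsto0,\qquad u_i(w_k)+\sqrt\delta\,o_{ik}\mapsto u_i(w_k)-r_{i,k}
\]
is nonexpansive. By Lemma~\ref{kirsz} it extends to a centred operator $T_i$, and $T_iu_i(w_k)$ lies within $\sqrt\delta$ of $u_i(w_k)-r_{i,k}$. By induction on $k$ and $i$, the true orbit from $Pw_0$ stays within $C_N\sqrt\delta$ of the string. Lemma~\ref{unif} now gives
\[
-\delta\le q_0\le-M\|Pw_0\|^2+C_N\sqrt\delta,\qquad 1\le C_N\big(\|Pw_0\|+\sqrt\delta\big).
\]
These are contradictory for small $\delta$, which proves the claim.

By strict separation, a nonnegative combination of the forms is uniformly negative on unit strings. We may increase the weight of $q_0$ slightly and then normalize it to $1$. This gives $\omega_{ik},\omega_{ikl}\ge0$ such that
\begin{multline}\label{pep}
\sum_{k<N}\|w_{k+1}-w_k\|^2+\sum_{i,k}\omega_{ik}q_i(w_k)\\
+\sum_{i,\,k<l}\omega_{ikl}q_i(w_k-w_l)\le2M\|Pw_0\|^2
\end{multline}
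for all strings. In particular, (\ref{pep}) holds for strings in $\cW$ and, by adding real and imaginary parts, for complex ones.

\medskip\noindent\textbf{Step 2.} \emph{Approximate multipliers.}

Put $s=s_N=4\sqrt{M/N}$ and
\[
\mu_i^N(t)=\frac1N\Big(\sum_k\omega_{ik}+\sum_{k<l}\omega_{ikl}|1-\zeta_t^{\,l-k}|^2\Big).
\]
Insert $w_k=\zeta_t^kw$ in (\ref{pep}), with $w\in\cW(\zeta_t)$ and $|t|\le\pi$. Since $|1-\zeta_t|^2\ge t^2/3$, we obtain
\begin{equation}\label{approx}
q_{\mu^N(t)}(w)\le\Big(\frac{s^2}8-\frac{t^2}3\Big)\|w\|^2 .
\end{equation}
For $|t|\ge s$, the right side is at most $-t^2\|w\|^2/5$.

We claim that, for large $N$ and with $C$ independent of $N$,
\begin{equation}\label{bounds}
|\mu^N(t)|\le C,\qquad|\mu^N(t)^\perp|\le Cs,\qquad|(\mu^N)''(t)|\le Cs^{-4}\qquad(|t|\le2s).
\end{equation}
Let $\lambda=(1-C_0s^2)\zeta_t$ and $w=\xi(\lambda,0)$. For large $N$ we have $\operatorname{Re}(1-\lambda)\ge C_0s^2$ and $|1-\lambda|\le3s$. By (\ref{xi}), we can fix $C_0$ so that $q_i(w)\ge s^2$ for all $i$. Insert $w_k=\lambda^kw$ in (\ref{pep}) and use $|\lambda^k-\lambda^l|^2\ge|\lambda|^{k+l}|\zeta_t^k-\zeta_t^l|^2$. The result is
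\[
Ns^2(1-C_0s^2)^{2N}\sum_i\mu_i^N(t)\le2M\|w\|^2 .
\]
As $Ns^2=16M$, the first bound in (\ref{bounds}) follows. The second follows from (\ref{approx}) and (\ref{rigid}). For the third, note that $j^2\le2N^2|1-\zeta_{1/N}^j|^2$ for $j\le N$. Hence
\[
|(\mu_i^N)''(t)|\le\frac2N\sum_{k<l}\omega_{ikl}(l-k)^2\le4N^2\mu_i^N(1/N)\le Cs^{-4}.
\]

\medskip\noindent\textbf{Step 3.} \emph{An exact Lipschitz multiplier near $t=0$.}

For small $t>0$ choose $N$ with $s_N\le t\le2s_N$. By (\ref{approx}), the nonnegative vector $\mu^N(t)$ is nonzero. Rescale it to length $|c|$, and apply (\ref{rigid}) to the rescaled vector with $t$ in place of $s$. Together with the first bound in (\ref{bounds}), this gives $\kappa_t\in\R^m$ with
\[
|\kappa_t|\le C,\qquad q_{c+t\kappa_t}(w)\le-C^{-1}t^2\|w\|^2\quad\text{on }\cW(\zeta_t).
\]
Letting $t\to0$ in (\ref{param}), we see that $q_c\le0$ on $\cW(1)$.

The same $\kappa_t$ works on a whole interval of frequencies. For a unit vector $v\in\cX\times\ker K$ put $H(t')=q_{c+t'\kappa_t}(\Pi_{\zeta_{t'}}v)$. Then $H(0)\le0$, $H(t)\le-C^{-1}t^2$ and $|H''|\le C$. Therefore
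\[
H(\theta t)\le-C^{-1}\theta t^2+C\theta(1-\theta)t^2\qquad(0\le\theta\le1).
\]
So there are $\theta_0\in(0,1)$ and $\varepsilon_1>0$, independent of $t$, such that $q_{c+t'\kappa_t}\le-\varepsilon_1t'^2\|\cdot\|^2$ on $\cW(\zeta_{t'})$ for all $t'\in[\theta_0^2t,t]$.

Fix a small $t_0>0$ and let $t_l=\theta_0^lt_0$. Define $\kappa$ on $(0,t_1]$ by linear interpolation of the values $\kappa(t_l)=\kappa_{t_{l-1}}$. On $[t_{l+1},t_l]$ both endpoint values satisfy the last inequality, and hence so does $\kappa$. The function $t\kappa(t)$ is Lipschitz and tends to $0$ at $0$.

Let $\chi(t)=\min\{1,(2-|t|)_+\}$. For $0<t_*\le t_1/2$ put
\[
\nu(t)=c+\chi(t/t_*)\,|t|\,\kappa(|t|)\qquad(|t|\le\pi),
\]
where the second term is zero at $t=0$ and for $|t|\ge2t_*$. Then $\nu$ is even, and its Lipschitz constant is bounded independently of $t_*$. Complex conjugation handles negative $t$, so
\begin{equation}\label{local}
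q_{\nu(t)}(w)\le-\varepsilon_1t^2\|w\|^2\qquad(|t|\le t_*,\ w\in\cW(\zeta_t)).
\end{equation}
Write $\nu_i=c_i(1+\beta_i)$ and $\mathsf n(j)=\sum_i|\hat\beta_i(j)|$. By (\ref{wiener}) with $J=1$, we have $\|\mathsf n\|_1\le C\sqrt{t_*}$. We fix $t_*$ so that $\|\mathsf n\|_1\le1/4$.

\medskip\noindent\textbf{Step 4.} \emph{Gluing.}

Take $N$ so large that $2s\le t_*$. Write $\mu^N=\tau c+(\mu^N)^\perp$, where $\tau(t)\ge0$. Define
\[
\delta(t)=\chi(t/s)\big(\tau(t)\nu(t)-\mu^N(t)\big)=\chi(t/s)\big(\tau(t)(\nu(t)-c)-\mu^N(t)^\perp\big).
\]
On $[-2s,2s]$, apply (\ref{landau}) and (\ref{bounds}) to $\tau$ with $h=s^2$, and to $(\mu^N)^\perp$ with $h=s^{5/2}$. Their derivatives are $O(s^{-2})$ and $O(s^{-3/2})$, respectively. Since $|\nu-c|\le Cs$ there, we get
\[
\|\delta\|_\infty\le Cs,\qquad\|\delta'\|_\infty\le Cs^{-3/2}.
\]
The support of $\delta$ has length at most $4s$, so $\|\delta\|_2\le Cs^{3/2}$ and $\|\delta'\|_2\le Cs^{-1}$. By (\ref{wiener}) with $J=s^{-5/2}$, the sequence $\mathsf d(j)=\sum_i|\hat\delta_i(j)|/c_i$ satisfies
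\[
\|\mathsf d\|_1\le Cs^{1/4}.
\]

Fix $g_0>0$ so small that $2g_0|q_{\nu(t)}(w)|\le t_*^2\|w\|^2/10$ for all $t$ and $w$. Then fix $N$ so large that $\|\mathsf d\|_1\le g_0/8$. The Neumann series gives an even nonnegative solution of
\[
\mathsf p=\mathsf d+g_0\mathsf n+\mathsf n*\mathsf p,\qquad\|\mathsf p\|_1\le\tfrac43\big(\tfrac18+\tfrac14\big)g_0=\tfrac12g_0 .
\]
The function $g(t)=g_0-\sum_j\mathsf p(j)\zeta_t^j$ is even, with values in $[g_0/2,3g_0/2]$. Set
\[
\mu=\mu^N+\delta+g\nu=\big(1-\chi(\cdot/s)\big)\mu^N+\big(\chi(\cdot/s)\tau+g\big)\nu .
\]
Let $w\in\cW(\zeta_t)$. For $|t|\le t_*$, inequalities (\ref{approx}) and (\ref{local}) give $q_{\mu(t)}(w)\le-\frac12g_0\varepsilon_1t^2\|w\|^2$. For $|t|\ge t_*$, inequality (\ref{approx}) and the choice of $g_0$ give $q_{\mu(t)}(w)\le-t^2\|w\|^2/10$.

It remains to check the form of $\mu$. For $j\ne0$, the $j$th Fourier coefficient of $\mu_i^N$ is nonpositive, and that of $(\delta_i+g\nu_i)/c_i$ equals
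\[
\hat\delta_i(j)/c_i+g_0\hat\beta_i(j)-(\hat\beta_i*\mathsf p)(j)-\mathsf p(j)\le(\mathsf d+g_0\mathsf n+\mathsf n*\mathsf p-\mathsf p)(j)=0.
\]
Thus $\mu_i(t)=\mu_i(0)+\sum_{j\ge1}|\hat\mu_i(j)|\,|1-\zeta_t^j|^2$, with summable coefficients. Finally, $\mu(0)=(\tau(0)+g(0))c$. Division by $\tau(0)+g(0)>0$ completes the proof.
\end{proof}

For a sequence $\mathbf w=(w_k)\in\ell^1(\Z;\cW)$ put $\Delta\mathbf w=(w_{k+1}-w_k)$ and
\[
\cQ(\mathbf w)=\sum_kq_c(w_k)+\sum_{i,j}\gamma_{ij}\sum_kq_i(w_{k+j}-w_k).
\]
If $Pw_{k+1}=Fw_k$ for all $k\in\Z$, then $\sum_kw_k\zeta_t^{-k}\in\cW(\zeta_t)$. For such sequences, (\ref{fdi}) and Parseval's identity give
\begin{equation}\label{iqc}
\cQ(\mathbf w)+\varepsilon\|\Delta\mathbf w\|_2^2\le0.
\end{equation}

\subsection{The Energy of a Scheme}

From now on all vectors are real. For $f=(f',f'')\in\cX\times\cY$ put
\[
\Gamma_0f=(0,0,Vf'),\qquad\Gamma_jf=\big(0,S^{j-1}(GVf'+f''),0\big)\quad(j\ge1).
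\]
The norms $\|\Gamma_j\|$ decay geometrically. For a summable sequence $(f_k)$, substitution shows that
\begin{equation}\label{filter}
v_k=\sum_{j\ge0}\Gamma_jf_{k-j}\qquad\text{solves}\qquad Pv_{k+1}-Fv_k=f_k .
\end{equation}
Likewise, $\Gamma=\sum_j\Gamma_j$ satisfies $(P-F)\Gamma=Id$. Hence $w-\Gamma(P-F)w$ lies in $\cW(1)$, where $q_c\le0$. It follows that
\begin{equation}\label{static}
q_c(w)\le C\rho(w)\|w\|\qquad(w\in\cW).
\end{equation}
We define a bilinear form $b$ and the \emph{energy} $E$ by
\begin{equation}\label{defb}
b(f,w)=q_c(\Gamma f,w),\qquad E(w)=b(Pw,w).
\end{equation}
Both are explicit in the coefficients of the scheme. The form $E$ need not be positive on all of $\cW$. The next lemma provides a substitute.

\begin{Lemma}\label{coerc}
There is $\beta>0$ such that $E(w)\ge\beta\|w\|^2-C\rho(w)^2$ whenever $q_i(w)\ge0$ for all $i$.
\end{Lemma}
\begin{proof}
Let $\hat w$ be a vector of the amplification with all $q_i(\hat w)\ge0$. Then $\hat w=w(P\hat w)$ for suitable linear nonexpansive $T_i$ of rank at most one. The corresponding $\Phi$ is linear, and Lemma~\ref{unif} gives $\|\Phi^n\|\le\sqrt M$ and $\|\hat w\|\le\sqrt M\|P\hat w\|$. The Neumann series for $(1+t-\Phi)^{-1}$ yields
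\begin{equation}\label{kreiss}
t\|\hat w\|\le M\|((1+t)P-F)\hat w\|\qquad(t>0).
\end{equation}

Put $\theta=1/(8M)$ and $\beta=\theta^2/2$. We show that, for a small fixed $t$, no unit vector $w$ satisfies all of $q_i(w)\ge0$, $\rho(w)\le t^2$ and $E(w)\le\beta$. This proves the lemma by homogeneity, since the claim is trivial, for large $C$, when $\rho(w)\ge t^2\|w\|$.

Suppose that $w$ is such a vector. Let
\[
E_i=q_i(\Gamma Pw,w),\qquad\vartheta=p(\theta^2-E(w))\ge p\beta,\qquad a_i=\frac{E_i+\vartheta}{\theta^2}-p .
\]
Since $\sum_ic_iE_i=E(w)$, we have $a\perp c$, and $|a|\le C$. Put
\[
w'=w-t\Gamma Pw,\qquad w''=\theta\,\xi(1-t,ta).
\]
By (\ref{xi}),
\[
q_i(w')+q_i(w'')\ge-2tE_i+2t\theta^2(p+a_i)-Ct^2=2t\vartheta-Ct^2,
\]
which is nonnegative for small $t$. Moreover,
\[
((1+t)P-F)w'=(P-F)w-t^2P\Gamma Pw,\qquad((1+t)P-F)w''=2tPw''.
\]
These vectors have norms at most $Ct^2$ and $4t\theta$. Applying (\ref{kreiss}) to $w'\oplus w''$ gives $t(1-Ct)\le Ct^2+t/2$, which is false for small $t$.
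\end{proof}

\begin{Lemma}\label{fix}
Let the $T_i$ be nonexpansive with $\Fix\Phi\ne\emptyset$, and let $\cF=w(\Fix\Phi)$.
\begin{enumerate}
\item[(i)] If $w(z_n)\rightharpoonup w^*$ and $z_n-\Phi z_n\to0$, then $w^*\in\cF$.
\item[(ii)] The set $\cF$ is closed and convex, and exactly one $\bar z\in\Fix\Phi$ satisfies
\begin{equation}\label{vi}
b\big(\bar z,\,w(z)-w(\bar z)\big)\ge0\qquad\text{for all } z\in\Fix\Phi .
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) We have $Pw^*=Fw^*$, so (\ref{static}) gives $\limsup q_c(w(z_n)-w^*)\le0$. Let $u_i^*=u_i(w^*)$ and $d_i=T_iu_i^*-(u_i^*-r_i^*)$. Expand the left side of $\|T_iu_{i,n}-T_iu_i^*\|^2\le\|u_{i,n}-u_i^*\|^2$ around the weak limit $u_i^*-r_i^*$ of $T_iu_{i,n}$. This gives $\liminf q_i(w(z_n)-w^*)\ge\|d_i\|^2$. Since all $c_i>0$, every $d_i$ vanishes.

(ii) Closedness is clear. For $w,w'\in\cF$ we have $q_i(w-w')\ge0$ and $q_c(w-w')\le0$, so all $q_i(w-w')=0$. Thus $T_i$ preserves the distance between $u_i(w)$ and $u_i(w')$. By strict convexity, it is affine on the segment between them. Hence $\cF$ is convex.

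By Lemma~\ref{coerc}, $E\ge\beta\|\cdot\|^2$ on $\cF-\cF$. The multiples of this symmetric convex set form its linear span. So $(w,w')\mapsto b(Pw,w')$ is coercive on the closed span of $\cF-\cF$. Translate $\cF$ into that subspace and apply Lemma~\ref{stamp}.
\end{proof}

The next lemma takes the place of Fej\'er monotonicity. Its error term does not depend on the length of the sequence.

\begin{Lemma}\label{energy}
Let $R\ge1$ and $0<\eta\le1$. Let $w_{k_0},\dots,w_{k_1}$ be compatible, with $\|w_k\|\le1$, and put $f_k=Pw_{k+1}-Fw_k$. Suppose that
\[
\sum_{k=k_0}^{k_1-1}\|f_k\|\le R,\qquad\|f_k\|\le\eta,\qquad\rho(w_{k_0})\le\eta,\qquad\rho(w_{k_1})\le\eta .
\]
Then $\sum_{k=k_0}^{k_1-1}\rho(w_k)^2\le C_R$ and
\[
E(w_{k_1})\le E(w_{k_0})+2\sum_{k=k_0}^{k_1-1}b(f_k,w_k)+\psi_R(\eta).
\]
Here $C_R$ and the function $\psi_R$ depend only on the scheme and on $R$, and $\psi_R(\eta)\to0$ as $\eta\to0$.
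\end{Lemma}
\begin{proof}
Let $\ell=\lceil\eta^{-1/2}\rceil$. Extend the sequence to $\Z$ by two ramps,
\[
w_{k_0-j}=(1-j/\ell)_+\,w_{k_0},\qquad w_{k_1+j}=(1-j/\ell)_+\,w_{k_1}\qquad(j\ge1),
\]
and define $f_k$ for all $k$ by the same formula. On the $\ell$ steps of the left ramp, $f_k=Pw_{k_0}/\ell+O(\eta)$. On those of the right ramp, $f_k=-Pw_{k_1}/\ell+O(\eta)$. Let $\mathbf v$ be given by (\ref{filter}). Then
\begin{equation}\label{sizes}
\|\mathbf f\|_1+\|\mathbf v\|_1\le C_R,\qquad\|\mathbf f\|_2+\|\mathbf v\|_2\le C_R\eta^{1/4}.
\end{equation}

We first bound $\cQ(\mathbf w)$ from below. Each term of $\mathbf w$ has the form $aw$, where $a\in[0,1]$ and $w$ belongs to the original family. We use the identity
\[
q_i(aw-a'w')=aa'q_i(w-w')+a(a-a')q_i(w)+a'(a'-a)q_i(w').
\]
The term $a(a-a')q_i(w)$ can be negative only if $0<a<1$. This happens for fewer than $2\ell$ indices, and for those $q_i(w)\le q_c(w)/c_i\le C\eta$ by (\ref{static}). The last term is treated in the same way. Hence $\sum_kq_i(w_{k+j}-w_k)\ge-C\sqrt\eta$, uniformly in $j$, and $\cQ(\mathbf w)\ge-C\sqrt\eta$.

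Inequality (\ref{iqc}) applies to $\mathbf w-\mathbf v$. Since $|\cQ(\mathbf v)|\le C\|\mathbf v\|_2^2$, it gives
\begin{equation}\label{cross}
\varepsilon\|\Delta(\mathbf w-\mathbf v)\|_2^2\le2\cQ(\mathbf w,\mathbf v)+C_R\sqrt\eta .
\end{equation}
Now $|\cQ(\mathbf w,\mathbf v)|\le C\|\mathbf w\|_\infty\|\mathbf v\|_1\le C_R$, so $\|\Delta\mathbf w\|_2\le C_R$. The first assertion follows because $\rho(w_k)\le\|w_{k+1}-w_k\|+\|f_k\|$.

With this bound and (\ref{sizes}) we can evaluate $\cQ(\mathbf w,\mathbf v)$ more precisely. First,
\[
\Big|\sum_kq_i(w_{k+j}-w_k,\,v_{k+j}-v_k)\Big|\le C_R\min\{1,j\eta^{1/4}\}.
\]
The sum of these bounds against $\gamma_{ij}$ tends to $0$ with $\eta$, by dominated convergence. Second, since $\sum_jj\|\Gamma_j\|<\infty$,
\[
\sum_kq_c(w_k,v_k)=\sum_k\sum_{j\ge0}q_c(w_{k+j},\Gamma_jf_k)=\sum_{k\in\Z}b(f_k,w_k)+O_R(\eta^{1/4}).
\]
The left ramp contributes $\frac12E(w_{k_0})+O(\sqrt\eta)$ to the last sum, and the right ramp contributes $-\frac12E(w_{k_1})+O(\sqrt\eta)$. The right side of (\ref{cross}) is nonnegative, so the second assertion follows.
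\end{proof}

\begin{Remark}
Property (W) implies weak convergence of (\ref{picard}) to a fixed point whenever $\Fix\Phi\ne\emptyset$. Indeed, by (\ref{transl}) and Lemma~\ref{unif}, the sequence $w_n=w(z_n)$ is bounded and $\rho(w_n)\to0$. Lemma~\ref{energy} with $f_k=0$ then shows that $E(w_n-w^*)$ converges for every $w^*\in\cF$. Any two weak cluster points $w',w''$ lie in $\cF$ by Lemma~\ref{fix}. The difference $E(w_n-w')-E(w_n-w'')$ is affine in $w_n$, so its limit equals both $-E(w'-w'')$ and $E(w'-w'')$. Lemma~\ref{coerc} gives $w'=w''$. The same argument applies to the amplification. Thus (W) is equivalent to the hypothesis stated in the abstract.
\end{Remark}

\section{Tikhonov Regularized Frugal Schemes}\label{sec4}

We can now study the regularized iteration.

\begin{Algorithm}\label{alg}
Let $\Phi$ be given by (\ref{form}). Choose $z_0\in\cX\times\cY$ and $\{e_n\}\subset(0,1]$, and compute
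\[
z_{n+1}=\Phi(e_nz_n)\qquad(n\ge0).
\]
\end{Algorithm}

\begin{Theorem}\label{main}
Consider a consistent frugal scheme with property (W), and nonexpansive operators $T_1,\dots,T_m$ with $\Fix\Phi\neq\emptyset$. Suppose that
\begin{enumerate}
\item[\textbf{(i)}] $\lim_{n\to\infty}e_n=1$;
\item[\textbf{(ii)}] $\sum_{n}(1-e_n)=\infty$.
\end{enumerate}
Then, for every $z_0$, the sequence generated by Algorithm~\ref{alg} converges strongly to the point $\bar z\in\Fix\Phi$ determined by (\ref{vi}). Conversely, if this conclusion holds for all such $T_i$ and all $z_0$, then \textbf{(i)} and \textbf{(ii)} hold.
\end{Theorem}

\begin{proof}
Put $w_k=w(e_kz_k)-w(\bar z)$ and $\alpha_k=1-e_{k+1}$. The family $\{w_k\}$ is compatible, and
\begin{equation}\label{rec}
f_k:=Pw_{k+1}-Fw_k=-\alpha_k(Fw_k+\bar z).
\end{equation}
Choose $\Lambda\ge\beta$ with $E\le\Lambda\|\cdot\|^2$, and let $R=32M\Lambda^2/\beta^2$. For large $n$, let $n'$ be the largest index with $\sum_{k=n'}^{n-1}\alpha_k\ge R$. This sum is at most $R+1$. By \textbf{(i)} and \textbf{(ii)}, both $n'$ and $n-n'$ tend to infinity.

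Fix $\epsilon>0$ and put
\[
\Theta=\Theta_n=\max\{\epsilon,\|w_{n'}\|,\dots,\|w_n\|\}.
\]
We shall prove that
\begin{equation}\label{half}
\|w_n\|\le\Theta_n/2\qquad\text{for all large } n.
\end{equation}
In this proof, $C$ may also depend on $\epsilon$ and $\bar z$. Thus $\|f_k\|\le C\alpha_k\Theta$ for $n'\le k<n$. We choose a small $\eta>0$ first, and then take $n$ large in terms of $\eta$. The symbol $o_\eta$ denotes bounds that are independent of such $n$ and tend to $0$ with $\eta$. Call $k\in[n',n]$ \emph{quiet} if $\rho(w_k)\le\eta\Theta$.

\medskip\noindent\textbf{Step 1.} \emph{There are quiet indices near both ends of $[n',n]$.}

Let $\ell=\lceil4M/\eta^2\rceil$. Starting from $w_k$, compare our sequence with the unregularized orbit of the centred operators in (\ref{transl}). By (\ref{lip}), for at most $\ell$ steps inside $[n',n]$ they differ by at most $C_\ell\Theta\sup_{j\ge n'}\alpha_j$. By Lemma~\ref{unif}, one of the first $\ell$ terms of the unregularized orbit has $\rho\le\eta\Theta/2$, and all its terms have norm at most $\sqrt M\|w_k\|$. For large $n$ there are therefore quiet indices $k_0\in[n',n'+\ell)$ and $k_1\in[n-\ell,n)$ with
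\begin{equation}\label{ends}
\sum_{k=k_0}^{k_1-1}\alpha_k\ge R/2,\qquad\|w_n\|\le\sqrt M\|w_{k_1}\|+\eta\Theta .
\end{equation}

\medskip\noindent\textbf{Step 2.} \emph{The other indices carry little weight.}

For large $n$ we have $\|f_k\|\le\eta\Theta$ and $\alpha_k\le\eta^3$ on $[n',n)$. Apply Lemma~\ref{energy} to $w_k/\Theta$ on $[k_0,k_1]$, with $C(R+1)$ in place of $R$. At most $C/\eta^2$ indices in this interval are not quiet, and the sum of their $\alpha_k$ is at most $C\eta$. For small $\eta$, the set $I$ of quiet indices in $[k_0,k_1)$ therefore satisfies
\begin{equation}\label{weight}
\sum_{k\in I}\alpha_k\ge R/4 .
\end{equation}

\medskip\noindent\textbf{Step 3.} \emph{For quiet $k$, we have $b(\bar z,w_k)\ge-o_\eta\Theta^2$.}

Otherwise there are $\delta>0$, numbers $\Theta^j\ge\epsilon$ and vectors $w^j=w(z^j)-w(\bar z)$ such that
\[
\|w^j\|\le\Theta^j,\qquad\rho(w^j)/\Theta^j\to0,\qquad b(\bar z,w^j)\le-\delta(\Theta^j)^2 .
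\]
The first and last relations show that $\{\Theta^j\}$ is bounded. So $\rho(w^j)\to0$, and a subsequence of $w(z^j)$ converges weakly. By Lemma~\ref{fix}, its limit $w^*$ lies in $\cF$. Then $b(\bar z,w^*-w(\bar z))\le-\delta\epsilon^2$, contrary to (\ref{vi}).

\medskip\noindent\textbf{Step 4.} \emph{Proof of (\ref{half}).}

For quiet $k$, Lemma~\ref{coerc} gives
\[
b(Fw_k,w_k)\ge E(w_k)-C\eta\Theta^2\ge\beta\|w_k\|^2-o_\eta\Theta^2 .
\]
Let $l\in I$ and apply Lemma~\ref{energy} on $[l,k_1]$. Use (\ref{rec}), Step~3 for the quiet indices and Step~2 for the others. We obtain
\[
\beta\|w_{k_1}\|^2+2\beta\sum_{k\in I,\ k\ge l}\alpha_k\|w_k\|^2\le\Lambda\|w_l\|^2+o_\eta\Theta^2 .
\]
For $l=k_0$, this inequality and (\ref{weight}) show that some $l\in I$ has
\[
\|w_l\|^2\le\Big(\frac{2\Lambda}{\beta R}+o_\eta\Big)\Theta^2 .
\]
For that $l$, the same inequality gives
\[
\|w_{k_1}\|^2\le\Big(\frac{2\Lambda^2}{\beta^2R}+o_\eta\Big)\Theta^2=\Big(\frac1{16M}+o_\eta\Big)\Theta^2 .
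\]
By (\ref{ends}), $\|w_n\|\le(\frac14+o_\eta)\Theta$. A sufficiently small $\eta$ yields (\ref{half}).

\medskip\noindent\textbf{Step 5.} \emph{Strong convergence.}

By (\ref{half}), $\|w_n\|\le\frac12\max\{\epsilon,\|w_{n'}\|,\dots,\|w_{n-1}\|\}$ for large $n$. Hence $\{w_n\}$ is bounded. Since $n'\to\infty$, the number $a=\limsup\|w_n\|$ satisfies $a\le\frac12\max\{\epsilon,a\}$. As $\epsilon$ is arbitrary, $w_n\to0$. Therefore $z_{n+1}=\bar z+Fw_n\to\bar z$.

\medskip\noindent\textbf{Step 6.} \emph{Necessity.}

From (\ref{defb}) and $KV=Id$ we get
\begin{equation}\label{bx}
b\big((x,0),(x',0,0)\big)=\langle x,x'\rangle .
\end{equation}
If all $T_i=Id$, then $\Fix\Phi=\cX\times\{0\}$, so $\bar z=0$. Here $x_n=e_0\cdots e_{n-1}x_0$, which forces \textbf{(ii)}.

Next let $x^0\ne0$, $T_1u=u-\delta(u-L_1x^0)$ with $\delta>0$ small, and $T_i=Id$ for $i\ge2$. The only fixed point is $\bar z=(x^0,0)$. If $z_n\to\bar z$, then every cluster point $e$ of $\{e_n\}$ satisfies $\Phi(e\bar z)=\bar z$. The first component of this equation is $(1-e)(Id-\delta c_1L_1^*L_1)x^0=0$. Thus $e=1$, which is \textbf{(i)}.
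\end{proof}

For common fixed point methods, the limit is the solution of least norm, whatever the scheme.

\begin{Corollary}
Under the hypotheses of Theorem~\ref{main}, suppose that $r=0$ at every fixed point of $\Phi$. Let $\Omega=\{x:L_ix\in\Fix T_i\text{ for all }i\}$. Then $\{z_n\}$ converges strongly to $(\operatorname{proj}_\Omega(0),0)$.
\end{Corollary}
\begin{proof}
At a fixed point, $r=0$ gives $y=Sy$, so $y=0$. Hence $\cF=\Omega\times\{0\}\times\{0\}$. By (\ref{bx}), condition (\ref{vi}) characterizes the projection.
\end{proof}

\section{Tikhonov Regularized Algorithms beyond the Nonexpansive Range}\label{sec5}

To apply Theorem~\ref{main}, one only has to examine the unregularized method. We do so for the two methods of the introduction. In both cases the verification of (W) is the known convergence argument, which we include to show that it uses only monotonicity.

\subsection{Tikhonov Regularized Primal-Dual Algorithm}

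\begin{Problem}\label{pd}
Let $A$ and $B$ be maximally monotone on real Hilbert spaces $\cH$ and $\mathcal G$, and let $L:\cH\to\mathcal G$ be bounded, linear and nonzero. Find $(x,v)$ such that $-L^*v\in Ax$ and $v\in B(Lx)$.
\end{Problem}

The forward-backward-type primal-dual theorems of \cite{BCM,DSGS} rest on a preconditioner that is strongly positive only if $\tau\sigma\|L\|^2<1$.

\begin{Corollary}\label{corpd}
Suppose that Problem~\ref{pd} has a solution, that $\tau,\sigma>0$ satisfy $\tau\sigma\|L\|^2<4/3$, and that $\{e_n\}\subset(0,1]$ satisfies \textbf{(i)} and \textbf{(ii)}. Then
\[
\left\{\begin{aligned}
x_{n+1}&=J_{\tau A}(e_nx_n-\tau e_nL^*v_n),\\
v_{n+1}&=J_{\sigma B^{-1}}\big(e_nv_n+\sigma L(2x_{n+1}-e_nx_n)\big)
\end{aligned}\right.
\]
converges strongly to a solution, which is independent of $(x_0,v_0)$ and $\{e_n\}$.
\end{Corollary}
\begin{proof}
After rescaling $x$ and $v$, we may assume that $\tau=\sigma=1$ and $\|L\|^2<4/3$. Let $T_1=R_A$, $T_2=R_B$ and $\tilde x=x-L^*v$. The unregularized step becomes
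\[
u_1=\tilde x,\qquad u_2=L\tilde x+(Id-LL^*)v-Lr_1,
\]
\[
\tilde x^+=\tilde x-\tfrac12r_1-\tfrac12L^*r_2,\qquad v^+=\tfrac12r_2 .
\]
This is a consistent frugal scheme whose fixed points correspond to the solutions.

We check (W) in the manner of \cite{LY,BUG}. Amplification preserves $\|L\|$, and centred means that $0\in A0$ and $0\in B0$. For an unregularized orbit put
\[
d_k=x_{k+1}-x_k,\qquad p_k=v_k+Ld_k,\qquad h_k=p_{k+1}-p_k,\qquad Q=Id-L^*L .
\]
Then $-d_k-L^*v_k\in Ax_{k+1}$ and $p_k-v_{k+1}+Lx_{k+1}\in B^{-1}v_{k+1}$. Monotonicity with respect to $0$, and monotonicity of $A$ between $x_{k+1}$ and $x_{k+2}$, give
\begin{align*}
\langle d_{k+1},x_{k+2}\rangle+\langle h_k,p_{k+1}-Ld_{k+1}\rangle&\le0,\\
\langle Q(d_{k+1}-d_k),d_{k+1}\rangle+\langle h_k,Ld_{k+1}\rangle&\le0 .
\end{align*}
Add twice the first inequality to the second, and use $2\langle Qd,d'\rangle\le\langle|Q|d,d\rangle+\langle|Q|d',d'\rangle$. With $\Psi_k=\|x_{k+1}\|^2+\|p_k\|^2+\frac12\langle|Q|d_k,d_k\rangle$, we get
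\[
\Psi_{k+1}+\|h_k-\tfrac12Ld_{k+1}\|^2+\big\langle(Id-\tfrac14L^*L+Q-|Q|)d_{k+1},d_{k+1}\big\rangle\le\Psi_k .
\]
The operator in the last term is bounded below by $\min\{\frac34,\,3-\frac94\|L\|^2\}>0$. So (W) holds, and Theorem~\ref{main} applies.
\end{proof}

\begin{Remark}\label{nonorm}
Let $\cH=\mathcal G=\R$, $L=1$ and $\tau\sigma>1$, and let both resolvents equal $\max\{\cdot,0\}$. Near $(0,1)$ the unregularized map is $(x,v)\mapsto(0,v-\sigma x)$. Near any point $(x,1)$ with $\tau<x<2\tau-1/\sigma$, it is $(x,v)\mapsto(x-\tau v,0)$. The product of these two linear maps has the eigenvalue $\tau\sigma>1$. Hence no norm on $\R^2$ makes the iteration nonexpansive.
\end{Remark}

\subsection{Tikhonov Regularized Douglas--Rachford-type Algorithm}

We now consider the alternating direction method of multipliers for (\ref{incl}), with dual step $\theta$. For $\theta=1$ it is a form of the Douglas--Rachford method.

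\begin{Corollary}\label{coradmm}
Let $A,B$ be maximally monotone on $\cH$ with $\operatorname{Zer}(A+B)\ne\emptyset$. Let $\gamma>0$ and $0<\theta<(1+\sqrt5)/2$, and let $\{e_n\}\subset(0,1]$ satisfy \textbf{(i)} and \textbf{(ii)}. Define
\[
\left\{\begin{aligned}
p_{n+1}&=J_{\gamma A}(e_nx_n-e_ny_n),\\
x_{n+1}&=J_{\gamma B}(p_{n+1}+e_ny_n),\\
y_{n+1}&=e_ny_n+\theta(p_{n+1}-x_{n+1}).
\end{aligned}\right.
\]
Then $(x_n,y_n)$ converges strongly to a point $(\bar x,\bar y)$ with $-\bar y\in\gamma A\bar x$ and $\bar y\in\gamma B\bar x$.
\end{Corollary}
\begin{proof}
With $T_1=R_{\gamma A}$ and $T_2=R_{\gamma B}$, the unregularized step is
\[
u_1=x-y,\quad u_2=x-\tfrac12r_1,\quad x^+=x-\tfrac12(r_1+r_2),\quad y^+=(1-\theta)y+\tfrac\theta2r_2 .
\]
This is a consistent frugal scheme, and its fixed points are the pairs in the statement.

We check (W) as in \cite{FG}. For centred operators and an unregularized orbit, put $d_n=x_{n+1}-x_n$, $h_n=p_n-x_n$ and $\Psi_n=\|x_n\|^2+\|y_n\|^2/\theta$. Then
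\[
-d_n-y_n-h_{n+1}\in\gamma Ap_{n+1},\qquad y_n+h_{n+1}\in\gamma Bx_{n+1}.
\]
Monotonicity with respect to $0$ gives
\[
\Psi_{n+1}+\|d_n\|^2+(2-\theta)\|h_{n+1}\|^2+2\langle d_n,h_{n+1}\rangle\le\Psi_n .
\]
For $n\ge1$, monotonicity of $B$ between $x_n$ and $x_{n+1}$ gives $\langle d_n,h_{n+1}\rangle\ge(1-\theta)\langle d_n,h_n\rangle$. The bound on $\theta$ allows us to choose $\kappa$ with $(1-\theta)^2<\kappa<2-\theta$. Then $\Psi_n+\kappa\|h_n\|^2$ decreases at step $n$ by at least
\[
\big(1-(1-\theta)^2/\kappa\big)\|d_n\|^2+(2-\theta-\kappa)\|h_{n+1}\|^2 .
\]
So (W) holds, and Theorem~\ref{main} applies.
\end{proof}

\begin{Remark}
Let $\cH=\R$ and let both resolvents equal $\max\{\cdot,0\}$. The unregularized map is $(x,y)\mapsto(y,(1-\theta)y)$ near $(0,1)$, and $(x,y)\mapsto(0,\theta x+(1-\theta)y)$ near $(-1,-2)$. The product of these maps has the eigenvalue $1+\theta(\theta-1)$. As in Remark~\ref{nonorm}, for $\theta>1$ the iteration is nonexpansive in no norm.
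\end{Remark}

\section{Counterexamples}\label{sec6}

The first example shows that, without consistency, Tikhonov regularization can destroy convergence even in the plane.

\begin{Example}
Consider the frugal iteration
\[
\Phi(x,y)=\big(\tfrac12(x+T_1x)+y,\ \tfrac12T_2y\big)
\]
on $\cH^2$, and suppose that it has a fixed point $(x^*,y^*)$. Then $y_n\to y^*$ geometrically. So $\{x_n\}$ is an orbit, with summable errors, of the firmly nonexpansive map $\frac12(Id+T_1)+y^*$. It converges weakly and has square summable steps \cite{Comb}. Thus the convergence hypothesis holds in every Hilbert space. However, the argument of $T_2$ does not involve $x$, which corresponds to $L_2=0$ in (\ref{form}).

Take $\cH=\R$, $T_1x=x-2$ and $T_2y=2-2\varphi(1-y)$, where $\varphi(0)=0$ and
\[
\varphi(d)=\frac{|d|}8\Big(1+\sin\ln\ln\big(3+1/|d|\big)\Big).
\]
The function $\varphi$ is $\frac38$-Lipschitz, so $T_2$ is nonexpansive, and $\Fix\Phi=\R\times\{1\}$. Run (\ref{tik}) with $e_n=n/(n+1)$ from $(x_1,y_1)=(0,1)$. The numbers $t_n=(n+1)(1-e_ny_n)$ satisfy
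\[
t_1=1,\qquad t_{n+1}=1+(n+1)\,\varphi\Big(\frac{t_n}{n+1}\Big),\qquad x_{n+1}=-\frac{t_1+\dots+t_n}{n+1}.
\]
By induction, $1\le t_n\le4/3$. Hence $t_{n+1}=1+\frac18t_n(1+\sin\ln\ln n)+o(1)$. The coefficient of $t_n$ is at most $1/4$ and varies slowly, so $t_n=8/(7-\sin\ln\ln n)+o(1)$. The Ces\`aro means have the same asymptotic form. Therefore every point of $[-4/3,-1]$ is a cluster point of $\{x_n\}$.
\end{Example}

The second example shows that (W) cannot be reduced to boundedness of the orbits.

\begin{Example}
The scheme $\Phi=T_1$ is consistent and frugal, and its orbits are bounded whenever it has a fixed point. Take $T_1x=2-x$ on $\R$ and $x_0=0$. Let $e_n=1$ for odd $n$ and $e_n=1-1/(n+2)$ for even $n$. Conditions \textbf{(i)} and \textbf{(ii)} hold, but (\ref{tik}) generates the sequence $0,2,0,2,\dots$.
\end{Example}

\end{document}
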